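# On the Price of Adversarial Robustness in Out-of-distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) generalization can succeed with few training environments even when the hypothesis class is very large. We ask whether this remains true under adversarial attacks. Suppose that environments are drawn i.i.d., that enough examples are available in each, and that some hypothesis has adversarial risk at most $\tau$ in all of them. Suppose also that standard OOD generalization over the attacked environments is easy, as measured by the domain shattering dimension. We show that few environments then suffice to reach, on almost all unseen environments, adversarial risk nearly $\tau$ with a randomized classifier and nearly $2\tau$ with a deterministic one. In the worst case, no learning algorithm can improve the factor 2. For binary deterministic classifiers we determine the whole trade-off: the expected fraction of unseen environments on which a factor $\alpha>1$ can be guaranteed is exactly $1/\lceil 1/(\alpha-1)\rceil$. With $K$ classes, a positive fraction can be guaranteed if and only if $\alpha>2-2/K$. For every $\ell_q$ threat model, we construct problems on which exceeding these limits takes a number of environments exponential in the input dimension, while standard OOD generalization takes a constant number.

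## 1 Introduction

A deployed classifier faces two kinds of change. Its test environment may differ from those seen in training, and an attacker may perturb its inputs. Zou and Liu [19] study the two together under the name **OOD adversarial robustness**. They observe that existing OOD algorithms have very low adversarial accuracy, and they prove generalization bounds for adversarial training across environments.

Their bounds leave open how many environments robustness requires. With $t$ training environments, their average-case bound contains an adversarial Rademacher complexity on $t$ examples, one from each environment. This term treats a whole environment as a single example. Their other bound contains a distance to the test environment that does not shrink with more data. In practice, examples are plentiful and environments are scarce: the benchmarks in [19] have between three and six.

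Two recent developments suggest an optimistic answer. Dwork, Hu and Shao [6] show that the number of environments needed for standard OOD generalization is governed by the **domain shattering dimension**, which can be far smaller than the VC dimension. Montasser [13] and Hanneke and Shaeiri [10] show that, for a single distribution, adversarial robustness does not increase the distribution-free sample complexity. One might therefore expect that robustness does not increase the number of environments either.

We show that it does, and we determine the price. Table 1 summarizes the binary case.

**Table 1:** Number of training environments when some hypothesis has risk at most $\tau$ in every environment. Here $d$ is the standard domain shattering dimension of the attacked environments, $V$ is the VC dimension, and $m$ is the input dimension. The slacks $\varepsilon,\gamma,\eta$ and the integer $k$ are fixed. The lower bound assumes $0<\eta<\tau\le 1/4$.

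| Classifier | Risk on an unseen environment | Probability | Environments |
|---|---|---|---|
| deterministic [6] | standard, $\le\tau+\varepsilon$ | $1-\gamma$ | $\widetilde{\mathcal O}(d)$ |
| randomized | adversarial, $\le\tau+\varepsilon$ | $1-\gamma$ | $\widetilde{\mathcal O}(d)$ |
| deterministic | adversarial, $\le 2\tau+\varepsilon$ | $1-\gamma$ | $\widetilde{\mathcal O}(d)$ |
| deterministic | adversarial, $\le(1+\frac1k)\tau+\varepsilon$ | $\frac1k-\gamma$ | $\widetilde{\mathcal O}(d)$ |
| deterministic | adversarial, $<(1+\frac1k)\tau-\eta$ | $>\frac1{k+1}+\eta$ | $\Omega(V)$ and $2^{\Omega(m)}$ on some problems with $d=\mathcal O(1)$ |
| deterministic | adversarial, $\le\tau+\varepsilon$ | $1-\gamma$ | $\widetilde{\mathcal O}(V)$ |

Under the assumption of Table 1, we make the following **contributions**:

1. We show that a randomized classifier attains adversarial risk nearly $\tau$ on almost all unseen environments, from a number of environments nearly linear in the standard dimension $d$.
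2. We determine exactly what binary deterministic classifiers can guarantee when the number of environments is bounded in terms of this dimension. The answer is a staircase. For $K$ classes we locate its two thresholds, $2-2/K$ and $2$, and determine it between them within a factor $K$. The lower bounds hold for all learners, even with unlimited data in each environment.
3. We show that beyond these limits the worst-case number of environments jumps to the VC dimension, up to logarithmic factors.

The rest of the paper is organized as follows. §2 reviews related work, §3 states the theory, §4 describes the algorithms, and §5 concludes.

## 2 Related Work

### 2.1 Adversarial Robustness

[18] show that robustness needs more examples in a Gaussian model. [14] prove that VC classes are robustly learnable, although not properly. [13] obtains sample complexity linear in the VC dimension by bagging, and [10] obtain optimal realizable and agnostic rates by binomial bagging. Our upper bound adapts the algorithm of [10], and the leave-one-out analysis with fixed attacks of [13, 10], from examples to environments.

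[2, 3] describe the optimal adversarial risk through conflicts between examples whose perturbation sets meet. For one distribution and two classes, a randomized classifier can be thresholded at no loss [9]. Our rounding rules are related to those for vertex cover in $K$-colorable graphs [11] and node multiway cut [8], where the constant $2-2/K$ also appears. Our lower bound turns rounding gaps into statistical barriers. This is similar in spirit to turning integrality gaps into computational hardness [16], but it needs no complexity assumption.

### 2.2 Out-of-distribution Generalization

[7] propose controlling the risk on most environments instead of its average. [6] introduce the learning model and the dimension that we use. They analyze min-max risk minimization through partial concept classes [1], a tool that we borrow. [5] study the total number of examples when the source environments are chosen adversarially, without perturbing test inputs. [12] show that derandomizing multi-distribution learning is computationally hard. In these standard settings, deterministic classifiers suffer no multiplicative loss in risk when computation is unrestricted.

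### 2.3 Works Relating Domain Shifts and Adversarial Robustness

[19] bound the OOD adversarial risk by adversarial Rademacher complexities and discrepancies, and propose the algorithms AT and RDANN. [4] show that, for linear models, a complexity term in robust domain adaptation is larger than its standard counterpart. Both works concern particular upper bounds. We prove a separation that holds for every learning algorithm.

## 3 Theoretical Analysis for OOD Adversarial Robustness

This section states our results. All proofs are in Appendix A.

**Notations.** Let $[n]=\{1,\dots,n\}$. The input space is $\mathcal X$, the label space is $[K]$ with $K\ge2$, and $\mathcal B(x)\ni x$ is the set of allowed perturbations of $x$. An environment $\mathcal D$ is a distribution on $\mathcal X\times[K]$. The standard and adversarial risks of a deterministic classifier $f$ are
$$\mathcal R_{\mathcal D}(f)=\mathbb P_{\mathcal D}[f(x)\ne y],\qquad \mathcal R^{\mathcal B}_{\mathcal D}(f)=\mathbb P_{\mathcal D}[\exists z\in\mathcal B(x):f(z)\ne y].$$
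A randomized classifier $g$ predicts $y$ at $z$ with probability $g_y(z)$. The attacker knows $g$ but not its test-time coins, so
$$\mathcal R^{\mathcal B}_{\mathcal D}(g)=\mathbb E_{\mathcal D}\,\lambda_g(x,y),\qquad \lambda_g(x,y)=\sup_{z\in\mathcal B(x)}\big(1-g_y(z)\big).$$

**Setups.** A *problem* consists of a hypothesis class $\mathcal H$, a family $\mathfrak G$ of environments, and $\mathcal B$. Let $V$ be the VC dimension of the error sets $\{(x,y):h(x)\ne y\}$, $h\in\mathcal H$. We assume $V<\infty$. We also make the usual assumption that suprema, worst-case attacks and selection rules are measurable.

A prior $p$ on $\mathfrak G$ is **$\tau$-feasible** if some $h^\star\in\mathcal H$ has $\mathcal R^{\mathcal B}_{\mathcal D}(h^\star)\le\tau$ for $p$-almost every $\mathcal D$. The learner receives samples $\widehat{\mathcal D}_i$ of $n$ i.i.d. examples from each of $t$ independent environments $\mathcal D_i\sim p$. Its output need not belong to $\mathcal H$, and it is tested on a fresh $\mathcal D\sim p$. Probabilities are over the training data, the learner's coins and $\mathcal D$. They are therefore expected fractions of unseen environments.

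An *attack* is a map $a$ with $a(x,y)\in\mathcal B(x)$. It turns $\mathcal D$ into the law of $(a(x,y),y)$. Let $\mathfrak G^{\mathcal B}$ be the family of all attacked versions of environments in $\mathfrak G$.

Following [6], we say that $\mathcal Q_1,\dots,\mathcal Q_d$ are *$\varepsilon$-shattered* if there is a threshold $u$ such that, for every $E\subseteq[d]$, some $h\in\mathcal H$ satisfies
$$\mathcal R_{\mathcal Q_i}(h)<u\quad(i\in E),\qquad \mathcal R_{\mathcal Q_i}(h)>u+\varepsilon\quad(i\notin E).$$
Let $d_\varepsilon$ be the largest number of $\varepsilon$-shattered environments in $\mathfrak G^{\mathcal B}$. If $V$ or $d_\varepsilon$ is zero, we replace it by one.

This dimension involves only standard risks. It governs ordinary OOD generalization when the environments may already have been perturbed. It is at least the dimension of the clean environments, and it can be larger.

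### 3.1 The Randomized Case

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\gamma\in(0,1)$ and*
$$t\ge C\,\frac{d_\varepsilon}{\varepsilon\gamma}\ln^2\frac{2d_\varepsilon}{\varepsilon},\qquad n\ge C\,\frac{V+\ln(2t/\gamma)}{\varepsilon^2}.$$
*For every $\tau$-feasible prior, the randomized classifier $g$ of Algorithm 1 satisfies*
$$\mathbb P\big[\mathcal R^{\mathcal B}_{\mathcal D}(g)\le\tau+4\varepsilon\big]\ge1-\gamma.$$

**Remark 1.** *No adversarial complexity measure appears in the bound. Leaving $\mathcal H$ is necessary for this. If all environments are point masses, then $d_\varepsilon\le V$, and [14] give a class with $V\le1$ that no proper algorithm learns robustly, even for $\tau=0$. In particular, AT and RDANN [19] cannot have such a guarantee.*

### 3.2 The Deterministic Case with Limited Environments

We now require the output to be a deterministic classifier. Training may still be randomized. We allow the number of environments to be any function of the standard dimensions.

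**Definition 3.2.** A pair $(\alpha,c)$, with $\alpha\ge1$ and $c\in[0,1]$, is *achievable for $K$ classes* if, for all $\tau,\varepsilon,\gamma\in(0,1)$ and every function $\Delta:(0,1)\to[1,\infty)$, there is an integer $t$ with the following property. Every $K$-class problem with $d_s\le\Delta(s)$ for all $s$ admits a sample size $n$ and a learner that uses $t$ environments and outputs a deterministic $f$ with
$$\mathbb P\big[\mathcal R^{\mathcal B}_{\mathcal D}(f)\le\alpha\tau+\varepsilon\big]\ge c-\gamma$$
for every $\tau$-feasible prior. Let $\kappa_K(\alpha)$ be the supremum of the achievable $c$.

Without an attacker, the pair $(1,1)$ is achievable [6]. To describe the adversarial case, define
$$\omega_i=\sum_{j=0}^{i-1}(K-1)^{-j},\qquad \alpha_J=\frac{2\omega_{J+1}}{2\omega_{J+1}-1}\qquad(i,J\ge0).$$
Then $\alpha_0=2$, and $\alpha_J$ decreases strictly to $2-2/K$. The following is our main result.

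**Theorem 3.3.** *For binary classification, $\kappa_2(1)=0$ and*
$$\kappa_2(\alpha)=\frac1{\lceil 1/(\alpha-1)\rceil}\qquad(\alpha>1).$$
*For every $K\ge2$:*

1. *$\kappa_K(\alpha)=1$ if $\alpha\ge2$.*
2. *$\frac1{KJ+1}\le\kappa_K(\alpha)\le\frac1{K+J-1}$ if $\alpha_J\le\alpha<\alpha_{J-1}$ and $J\ge1$.*
3. *$\kappa_K(\alpha)=0$ if $\alpha\le2-2/K$.*

Thus any improvement on the factor 2 reduces the guaranteed fraction of environments from 1 to at most $1/K$. Achievability comes from Theorem 3.1 and the next result.

**Theorem 3.4.** *Let $(\alpha,M)=(\alpha_J,KJ+1)$ with $J\ge0$, or let $K=2$ and $(\alpha,M)=(1+1/k,k)$ with $k\ge1$. From any randomized classifier $g$, the rules of §4.2 give deterministic classifiers $f_1,\dots,f_M$. There is a probability vector $\pi$, independent of $g$ and $\mathcal D$, such that*
$$\sum_{j=1}^M\pi_j\,\mathcal R^{\mathcal B}_{\mathcal D}(f_j)\le\alpha\,\mathcal R^{\mathcal B}_{\mathcal D}(g)\qquad\text{for every }\mathcal D.$$

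The converse applies to all learners, whether or not they use rounding.

**Theorem 3.5.** *Let $(\alpha,M)=(\alpha_J,K+J)$ with $J\ge0$, or let $K=2$ and $(\alpha,M)=(1+1/k,k+1)$ with $k\ge1$. Let $0<\eta<\tau\le1/4$. There are constants $c,C>0$, depending only on these parameters, with the following property. For every $q\in[1,\infty]$ and all large $m$, there are an integer $t^\star\ge2^{cm}$ and a $K$-class problem on $\mathbb R^m$, with finite $\mathcal H$ and $\mathfrak G$ and with $\ell_q$ balls of a common radius as perturbation sets, such that:*

1. *Every $h\in\mathcal H$ has zero standard risk on every $\mathcal D\in\mathfrak G$.*
2. *$d_\varepsilon\le C/\varepsilon$ for all $\varepsilon\in(0,1)$, and $V\le Ct^\star$.*
3. *For every learner that uses at most $t^\star$ environments and outputs a deterministic $f$, there is a $\tau$-feasible prior with*
$$\mathbb P\big[\mathcal R^{\mathcal B}_{\mathcal D}(f)<\alpha\tau-\eta\big]\le\frac1M+\eta.$$

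*Part 3 holds even if the learner knows the problem and observes the training distributions exactly.*

**Example 1.** We describe the idea informally for $K=2$ and $\alpha=2$. Half of the environments put mass $2\tau$ on *contested* points of class 1. The other half put mass $2\tau$ on contested points of class 2. The overlaps between the perturbation sets of the two classes form a sparse expander.

Tossing a fair coin on each overlap gives adversarial risk $\tau$ everywhere. A deterministic classifier that protects a noticeable share of one class's contested points loses nearly all those of the other class. Its risk is therefore about $2\tau$ on at least about half of the environments.

A small collection $S$ of environments, however, contains almost no overlapping pairs. So there is a deterministic hypothesis $h_S$ that protects a random half of the contested points in each of them. Under any fixed attack, almost all the $h_S$ have nearly the same risk, which keeps $d_\varepsilon$ small. The prior is supported on an unknown $S$, and seeing a small part of $S$ says little about the rest.

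**Remark 2.** *These results also give the value of model selection on the test environment. For $K=2$, one of $k$ trained candidates has adversarial risk at most about $(1+1/k)\tau$ on almost every environment. With limited environments and any smaller factor, all $k$ candidates can be forced to fail with probability about $1/(k+1)$. This follows by applying Theorem 3.5 to a uniformly chosen candidate.*

### 3.3 The Average Case

The objective of [19] is the average adversarial risk $\mathcal L^{\mathcal B}_p(f)=\mathbb E_{\mathcal D\sim p}\mathcal R^{\mathcal B}_{\mathcal D}(f)$. For this objective the optimal factor is $2-2/K$.

**Corollary 3.6.** *Let $\varepsilon\in(0,1)$. Given $\widetilde{\mathcal O}(d_{\varepsilon/20}/\varepsilon^2)$ environments with enough examples, some learner outputs a deterministic $f$ with*
$$\mathbb E\,\mathcal L^{\mathcal B}_p(f)\le(2-2/K)\tau+\varepsilon$$
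*for every $\tau$-feasible $p$. Conversely, let $0<\tau\le1/4$ and take the problems of Theorem 3.5 with $J$ large and $\eta$ small. Every learner with at most $t^\star$ environments and deterministic output has*
$$\mathbb E\,\mathcal L^{\mathcal B}_p(f)\ge(2-2/K)\tau-\varepsilon$$
*for some $\tau$-feasible $p$.*

**Remark 3.** *For $K\ge3$, the term $\mathfrak R_t(\widetilde{\mathcal G})$ in the excess risk bound [19, Corollary 3.2] therefore cannot be replaced by a quantity that vanishes with $t$ at a rate determined by the dimensions $d_\varepsilon$. This holds for every algorithm with deterministic output.*

### 3.4 Theory with Many Environments

The barriers disappear once the number of environments reaches the VC dimension. Hence the lower bound $t^\star\ge V/C$ of Theorem 3.5 is tight up to logarithmic factors.

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\gamma\in(0,1)$ and*
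$$t\ge C\,\frac V\gamma\ln^4\frac{2V}{\gamma\varepsilon},\qquad n\ge\frac{\ln(4t/\gamma)}{2\varepsilon^2}.$$
*Then some learner outputs a deterministic $f$ with $\mathbb P[\mathcal R^{\mathcal B}_{\mathcal D}(f)\le\tau+2\varepsilon]\ge1-\gamma$ for every $\tau$-feasible prior.*

## 4 Algorithms

### 4.1 Environment Bagging

The base learner is adversarial training with the worst-group objective of [17]. We bag it over whole environments. Ties are broken by a fixed rule that sees only the ordered list of empirical distributions in use, and $h_\emptyset$ is a fixed hypothesis. The minima exist because empirical risks take finitely many values.

**Algorithm 1** (Environment bagging)

*Input:* the samples $\widehat{\mathcal D}_1,\dots,\widehat{\mathcal D}_t$.

1. For every nonempty $A\subseteq[t]$, compute $h_A\in\arg\min_{h\in\mathcal H}\max_{i\in A}\mathcal R^{\mathcal B}_{\widehat{\mathcal D}_i}(h)$.
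2. Set $g_y(z)=2^{-t}\,|\{A\subseteq[t]:h_A(z)=y\}|$.

*Output:* the randomized classifier $g$.

The algorithm does not need to know $\tau$, $\varepsilon$ or $\mathfrak G$. We make no claim of computational efficiency.

### 4.2 Threshold Rounding

**Two classes.** For $j\in[k]$, let $f_j(z)=1$ if $g_1(z)\ge j/(k+1)$, and let $f_j(z)=2$ otherwise.

**$K$ classes.** Fix $J\ge0$ and put $\theta_i=\omega_i/(2\omega_{J+1})$ for $0\le i\le J+1$. Then
$$\theta_0=0,\qquad\theta_{J+1}=\tfrac12,\qquad\theta_{i+1}=\theta_1+\frac{\theta_i}{K-1},\qquad1-\theta_1=\frac1{\alpha_J}.\tag{1}$$
The list contains the plurality classifier $z\mapsto\arg\max_y g_y(z)$. It also contains a classifier $f_{c,i}$ for each $c\in[K]$ and $i\in[J]$. This classifier predicts the label $y$ with $g_y(z)>1-\theta_i$ if there is one, and predicts $c$ otherwise.

## 5 Conclusion

We studied how many environments OOD adversarial robustness requires when some hypothesis has small adversarial risk in all of them. Randomized classifiers need only a number nearly linear in the standard dimension of the attacked environments. In the worst case, deterministic classifiers must give up a factor 2 in risk, fail on a large fraction of environments, or use about as many environments as the VC dimension.

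Two limitations remain. For $K\ge3$, we determine $\kappa_K$ between its thresholds only within a factor $K$. Also, our hard classes are constructed for the purpose, and we do not know whether common architectures exhibit the same gap.

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019.

[3] S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. In *NeurIPS*, 2023.

[4] Y. Deng, N. Gazagnadou, J. Hong, M. Mahdavi, and L. Lyu. On the hardness of robustness transfer: A perspective from Rademacher complexity over symmetric difference hypothesis space. arXiv:2302.12351, 2023.

[5] C. Dwork, A. Ghasemi, and L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.

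[6] C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.

[7] C. Eastwood et al. Probable domain generalization via quantile risk minimization. In *NeurIPS*, 2022.

[8] N. Garg, V. V. Vazirani, and M. Yannakakis. Multiway cuts in node weighted graphs. *Journal of Algorithms*, 2004.

[9] L. Gnecco Heredia et al. On the role of randomization in adversarially robust classification. In *NeurIPS*, 2023.

[10] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[11] D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics*, 1983.

[12] K. G. Larsen, O. Montasser, and N. Zhivotovskiy. Derandomizing multi-distribution learning. In *NeurIPS*, 2024.

[13] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

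[14] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

[15] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

[16] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[17] S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. In *ICLR*, 2020.

[18] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. In *NeurIPS*, 2018.

[19] X. Zou and W. Liu. On the adversarial robustness of out-of-distribution generalization models. In *NeurIPS*, 2023.

## A Proofs

We say that $f$ *protects* $(x,y)$ if $f=y$ on all of $\mathcal B(x)$.

### A.1 Proof of the Randomized Case

A class of partial functions with values in $\{0,1,*\}$ shatters a set if it realizes every $0/1$ pattern on that set. We use the following result.

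**Lemma A.1** ([1], also stated in [6]). *There is an absolute constant $c_0$ with the following property. Suppose that a class of partial functions on $b\ge1$ points shatters no set of size greater than $d\ge1$. Then there is a set $\Phi$ of total $0/1$ functions with $\log_2|\Phi|\le c_0d\ln^2(2b)$ such that each partial function agrees with some member of $\Phi$ wherever it is not $*$.*

*Proof of Theorem 3.1.* Draw $t+1$ environments and their samples. Define $h_A$ for all $A\subseteq[t+1]$ as in Algorithm 1. Let $g^{(i)}$ be the output of the algorithm when sample $i$ is omitted. It is the uniform mixture of the $h_A$ with $i\notin A$. Put
$$I=\{i:\mathcal R^{\mathcal B}_{\mathcal D_i}(g^{(i)})>\tau+4\varepsilon\}.$$
Each pair $(g^{(i)},\mathcal D_i)$ has the law of $(g,\mathcal D)$. So the failure probability equals $\mathbb E|I|/(t+1)$.

**Step 1. Fix the attacks.** Let $a_i$ be an attack that attains the supremum in $\lambda_{g^{(i)}}$. It exists because $g^{(i)}$ takes finitely many values. Let $\mathcal Q_i$ and $\widehat{\mathcal Q}_i$ be the images of $\mathcal D_i$ and $\widehat{\mathcal D}_i$ under $a_i$.

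The attack $a_i$ does not depend on sample $i$. Conditionally on the environments and the other samples, $\widehat{\mathcal Q}_i$ is therefore an i.i.d. sample from $\mathcal Q_i$. By the VC inequality, Hoeffding's inequality and a union bound over $i$, with probability at least $1-\gamma/2$,
$$\mathcal R_{\mathcal Q_i}(h)<\mathcal R_{\widehat{\mathcal Q}_i}(h)+\varepsilon\quad\text{and}\quad\mathcal R^{\mathcal B}_{\widehat{\mathcal D}_i}(h^\star)\le\tau+\varepsilon\qquad\text{for all }i\text{ and all }h\in\mathcal H.$$
Fix data in this event. For $i\in A$, the choice of $h_A$ gives
$$\mathcal R_{\mathcal Q_i}(h_A)<\mathcal R^{\mathcal B}_{\widehat{\mathcal D}_i}(h_A)+\varepsilon\le\tau+2\varepsilon.\tag{A.1}$$

**Step 2. Count the failures.** Suppose $b=|I|\ge1$, and let $A$ be a uniform subset of $[t+1]$. For $i\in I$ we have $\mathbb E[\mathcal R_{\mathcal Q_i}(h_A)\mid i\notin A]>\tau+4\varepsilon$. Since risks are at most 1,
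$$\mathbb P_A\big[\mathcal R_{\mathcal Q_i}(h_A)>\tau+3\varepsilon\big]\ge\varepsilon/2.\tag{A.2}$$

Associate with each $h$ a partial function on $I$. Its value at $i$ is 0 if $\mathcal R_{\mathcal Q_i}(h)<\tau+2\varepsilon$, is 1 if $\mathcal R_{\mathcal Q_i}(h)>\tau+3\varepsilon$, and is $*$ otherwise. This class shatters at most $d_\varepsilon$ points. Take $\Phi$ from Lemma A.1, let $\phi_A\in\Phi$ extend the partial function of $h_A$, and write $|\phi|$ for the number of ones of $\phi$.

By (A.1), $\phi_A$ vanishes on $A\cap I$. Hence $\mathbb P_A[\phi_A=\phi]\le2^{-|\phi|}$ for every $\phi$, and so $\mathbb E_A2^{|\phi_A|}\le|\Phi|$. By (A.2) and Jensen's inequality,
$$\varepsilon b/2\le\mathbb E_A|\phi_A|\le\log_2|\Phi|\le c_0d_\varepsilon\ln^2(2b).$$
It follows that $b=\mathcal O\big((d_\varepsilon/\varepsilon)\ln^2(2d_\varepsilon/\varepsilon)\big)$, which is at most $\gamma t/2$ for large $C$. Thus $\mathbb E|I|/(t+1)\le\gamma$. □

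### A.2 Proof of the Rounding Guarantees

*Proof of Theorem 3.4.* Consider the binary rule and write $\lambda=\lambda_g(x,y)$. If $f_j$ does not protect $(x,y)$, then $\lambda\ge j/(k+1)$ when $y=2$, and $\lambda\ge(k+1-j)/(k+1)$ when $y=1$. In either case this happens for at most $(k+1)\lambda$ indices $j\in[k]$. Taking expectations proves the claim with uniform $\pi$.

For the $K$-class rule, let $F(u)=\mathbb P_{\mathcal D}[\lambda\ge u]$. This function is nonincreasing, and $\int_0^1F=\mathcal R^{\mathcal B}_{\mathcal D}(g)$. If $f_{c,i}$ does not protect $(x,y)$, then $\lambda\ge\theta_i$ when $y\ne c$, and $\lambda\ge1-\theta_i$ when $y=c$. Hence
$$\frac1K\sum_{c}\mathcal R^{\mathcal B}_{\mathcal D}(f_{c,i})\le\frac{K-1}KF(\theta_i)+\frac1KF(1-\theta_i).$$
By (1), $\theta_i-\theta_{i-1}=(K-1)(\theta_{i+1}-\theta_i)$. Multiplying by $\theta_{i+1}-\theta_{i-1}$ therefore gives
$$\frac{\theta_{i+1}-\theta_{i-1}}K\sum_c\mathcal R^{\mathcal B}_{\mathcal D}(f_{c,i})\le\int_{\theta_{i-1}}^{\theta_i}F+\int_{1-\theta_{i+1}}^{1-\theta_i}F.$$
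The plurality classifier has adversarial risk at most $F(1/2)$. Its risk times $1/2-\theta_J$ is thus at most $\int_{\theta_J}^{1/2}F$.

Add these inequalities. The intervals of integration tile $[0,1-\theta_1]$, and the weights on the left sum to $1-\theta_1=1/\alpha_J$. Normalizing the weights proves the claim. □

### A.3 Construction of the Hard Problems

A **template** is a finite set $\Sigma$ of *types*, partitioned into groups $\Sigma_1,\dots,\Sigma_M$. Each type $\sigma$ has a label $y_\sigma\in[K]$, a level $\lambda_\sigma\in[0,1]$ and a weight $w_\sigma>0$. The weights in each group sum to 1.

The *cost* of the template is $\max_j\sum_{\sigma\in\Sigma_j}w_\sigma\lambda_\sigma$. Two types *conflict* if their labels differ and their levels sum to at least 1. For $I\subseteq\Sigma$, put $\rho_j(I)=\sum_{\sigma\in\Sigma_j\setminus I}w_\sigma$.

**Lemma A.2.** *Fix a template of cost at most $\tau_0$, and fix $\eta\in(0,1)$. There is a constant $C$ such that, for all large integers $T$, all $m\ge C\ln T$ and all $q\in[1,\infty]$, there is a problem on $\mathbb R^m$ with $\ell_q$ balls of a common radius and the following properties.*

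1. *$\mathfrak G$ is finite and consists of $M$ groups of equal size. Also $\log_2|\mathcal H|\le CT$, and all hypotheses have zero standard risk on $\mathfrak G$.*
2. *For every deterministic $f$ there is a conflict-free $I\subseteq\Sigma$ such that, in each group $j$, all but an $\eta$ fraction of the environments satisfy $\mathcal R^{\mathcal B}_{\mathcal D}(f)\ge\rho_j(I)-\eta$.*
3. *For every $S\subseteq\mathfrak G$ with $|S|\le T$, some $h_S\in\mathcal H$ has $\mathcal R^{\mathcal B}_{\mathcal D}(h_S)\le\tau_0+\eta$ for all $\mathcal D\in S$.*
4. *$d_\varepsilon\le C/\varepsilon$ for all $\varepsilon\in(0,1)$.*

*Proof.* Set
$$\xi=\eta^2/4,\qquad b_0=\lceil2/\xi^2\rceil,\qquad b=|\Sigma|b_0,\qquad L=\lceil8bT/\eta\rceil,\qquad N=T^5.$$
All asymptotics are as $T\to\infty$, with the template and $\eta$ fixed.

**Step 1. The conflict graph.** For each type $\sigma$, take a separate set $W_\sigma$ of $N$ vertices. A vertex $v$ inherits the label $y_v$ and the level $\lambda_v$ of its type. Join each pair of conflicting types by $b_0$ independent uniform perfect matchings, and merge repeated edges. All degrees are at most $b$.

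Fix subsets of two conflicting types, each of size at least $\xi N$. One matching has no edge between them with probability at most $(1-\xi)^{\xi N}\le e^{-\xi^2N}$. So the probability that some such pair of subsets has no edge is at most $|\Sigma|^24^Ne^{-2N}=o(1)$.

A triangle uses three distinct types, and its three edges appear independently, each with probability at most $b_0/N$. The expected number of triangles is thus at most $b^3$. Hence, with probability $1-o(1)$, at most $\xi N$ vertices lie on triangles.

Fix an outcome with both properties, and delete all edges at vertices that lie on triangles. The resulting graph is triangle-free and satisfies:

> (E) Any two subsets of conflicting types, each of size at least $2\xi N$, are joined by an edge.

**Step 2. The geometry.** We place each vertex $v$ at a point $x_v\in\mathbb R^m$ and choose a radius $r$. The closed balls $\mathcal B(x_v)$ and $\mathcal B(x_{v'})$ will meet exactly when $v$ and $v'$ are adjacent, and no ball will contain another center.

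For $q<\infty$, split the edges greedily into $2b$ matchings, some possibly empty. Generate each coordinate independently as follows. Choose one of the matchings uniformly, give the two ends of each of its edges a common random sign, and give all other vertices their own random signs. All these signs are independent and uniform.

Two distinct vertices differ in this coordinate with probability $\frac12-\frac1{4b}$ if they are adjacent, and $\frac12$ otherwise. Put $\beta=\frac12-\frac1{8b}$. For $m\ge C\ln T$, Hoeffding's inequality and a union bound give an outcome in which the Hamming distance $H$ lies in $[m/3,\beta m]$ for adjacent pairs and exceeds $\beta m$ for all other pairs. The $\ell_q$ distance is $2H^{1/q}$, so $r=(\beta m)^{1/q}$ works.

For $q=\infty$, generate each coordinate from a random set $A$ that contains each vertex independently with probability $1/(b+1)$. The coordinate of $v$ is the minimum of 2 and the graph distance from $v$ to $A$. Adjacent vertices differ by at most 1.

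Nonadjacent vertices $v,v'$ differ by 2 if $v\in A$ and the closed neighborhood of $v'$ avoids $A$. Adjacent vertices differ by 1 if $v\in A$ and $v'\notin A$. Each of these events has probability at least $1/(4(b+1))$. For $m\ge C\ln T$ there is therefore an outcome with distance 1 for adjacent pairs and distance 2 for all other pairs. Take $r=1/2$.

Since the graph is triangle-free, no three balls meet. Each ball is thus the disjoint union of at most $b$ *edge cells* $\mathcal B(x_v)\cap\mathcal B(x_{v'})$ and a *private cell*, which contains $x_v$.

**Step 3. The environments.** Give each vertex an independent uniform index in $[L]$. Let $W_{\sigma,l}$ be the set of vertices of type $\sigma$ and index $l$. With probability $1-o(1)$, for all $\sigma,l,l'$:

> (P1) $N/(2L)\le|W_{\sigma,l}|\le2N/L$.
>
> (P2) At most $2bN/L^2$ edges join $W_{\sigma,l}$ to vertices of index $l'$.

Indeed, each instance of (P1) fails with probability at most $2e^{-N/(2L^2)}$. The count in (P2) has mean at most $bN/L^2$, and changing one index changes it by at most $b$. By McDiarmid's inequality, each instance of (P2) fails with probability at most $e^{-2N/(|\Sigma|L^4)}=e^{-\Omega(T)}$. There are $\mathcal O(T^2)$ instances. Fix indices satisfying (P1) and (P2).

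For $j\in[M]$ and $l\in[L]$, the environment $\mathcal D_{j,l}$ draws $\sigma\in\Sigma_j$ with probability $w_\sigma$, draws $v$ uniformly from $W_{\sigma,l}$, and outputs $(x_v,y_v)$. These $ML$ environments form $\mathfrak G$. Every vertex belongs to exactly one environment, where its mass is at most $2L/N$.

**Step 4. Proof of property 2.** Given $f$, let $P_\sigma\subseteq W_\sigma$ be the set of vertices it protects, and let $I=\{\sigma:|P_\sigma|\ge2\xi N\}$. No classifier protects both ends of an edge. So $I$ is conflict-free by (E). Moreover,
$$\mathcal R^{\mathcal B}_{\mathcal D_{j,l}}(f)\ge\rho_j(I)-e_{j,l},\qquad e_{j,l}=\sum_{\sigma\in\Sigma_j\setminus I}w_\sigma\frac{|P_\sigma\cap W_{\sigma,l}|}{|W_{\sigma,l}|}.$$
By (P1), $\frac1L\sum_le_{j,l}\le4\xi=\eta^2$. By Markov's inequality, $e_{j,l}>\eta$ for at most an $\eta$ fraction of the indices $l$.

**Step 5. The hypotheses.** For each edge $e=\{v,v'\}$, fix numbers $\pi_{e,v}\ge1-\lambda_v$ and $\pi_{e,v'}\ge1-\lambda_{v'}$ with sum 1. This is possible because $\lambda_v+\lambda_{v'}\ge1$.

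Let $\mathcal S$ be the collection of subsets of $\mathfrak G$ of size at most $T$, so $|\mathcal S|\le2^{ML}$. For each $S\in\mathcal S$, designate one end of every edge as its *owner*. Choose an end that belongs to an environment of $S$ whenever there is one. Draw independent uniform variables $U_{S,v}\in[0,1]$, and define $h_S$ as follows:

- On the private cell of $v$, it equals $y_v$.
- On the cell of $e=\{v,v'\}$ with owner $v$, it equals $y_v$ if $U_{S,v}\le\pi_{e,v}$, and $y_{v'}$ otherwise.
- Outside the balls, it equals 1.

Let $\mathcal H=\{h_S:S\in\mathcal S\}$. Property 1 is immediate. The key feature of this construction is that, for each end $v$ of an edge $e$,
$$\mathbb P[h_S=y_v\text{ on the cell of }e]=\pi_{e,v},\tag{A.3}$$
whichever end is the owner. In particular, this probability does not depend on $S$. We show that properties 3 and 4 each hold with probability $1-o(1)$.

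**Step 6. Proof of property 3.** Let $\mathcal D\in S$. By (P1) and (P2), the vertices of $\mathcal D$ that have a neighbor in some environment of $S$ have total mass at most
$$\frac{T\cdot2bN/L^2}{N/(2L)}=\frac{4bT}L\le\frac\eta2.$$
Every other vertex $v$ of $\mathcal D$ owns all its edges. So $h_S$ protects it whenever $U_{S,v}\le1-\lambda_v$.

The mass of the vertices with $U_{S,v}>1-\lambda_v$ has mean at most $\tau_0$. The squared vertex masses sum to at most $2L/N$. By Hoeffding's inequality, this mass exceeds $\tau_0+\eta/2$ with probability at most $e^{-\eta^2N/(4L)}=e^{-\Omega(T^4)}$. There are only $e^{\mathcal O(T)}$ pairs $(S,\mathcal D)$, so a union bound applies.

**Step 7. Proof of property 4.** Let $\mathcal Q$ be an attacked version of $\mathcal D\in\mathfrak G$. The risks $\mathcal R_{\mathcal Q}(h_S)$ depend only on the cell to which each vertex of $\mathcal D$ is sent. By (P1), there are at most
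$$ML\,(b+1)^{2|\Sigma|N/L}$$
such patterns over all environments. Fix one of them. By (A.3), the mean $\mu_{\mathcal Q}=\mathbb E\,\mathcal R_{\mathcal Q}(h_S)$ is the same for every $S$.

Changing $U_{S,v}$ changes $\mathcal R_{\mathcal Q}(h_S)$ by at most $c_{S,v}$, the mass sent to edge cells owned by $v$. Only $v$ and its neighbors can be sent there. Therefore
$$c_{S,v}\le\nu:=2(b+1)L/N,\qquad\sum_vc_{S,v}\le1,\qquad\sum_vc_{S,v}^2\le\nu.$$
Define $C_1>0$ by $C_1^2=(b+1)(2|\Sigma|\ln(b+1)+1)$. For a subcollection $\mathcal F\subseteq\mathcal S$ of size $s\ge1$, consider the inequality
$$\Big|\sum_{S\in\mathcal F}\big(\mathcal R_{\mathcal Q}(h_S)-\mu_{\mathcal Q}\big)\Big|\le C_1\sqrt s+\frac s{4T}.\tag{A.4}$$
By McDiarmid's inequality, it fails with probability at most
$$2\exp\Big(-\frac{2C_1^2}\nu-\frac s{8T^2\nu}\Big).$$
There are at most $2^{MLs}$ choices of $\mathcal F$ of size $s$. Since $1/(T^2\nu)=\Theta(T^2)$ and $ML=\mathcal O(T)$, for large $T$ we have $\sum_{s\ge1}2^{MLs}e^{-s/(8T^2\nu)}\le1$. Also, $2C_1^2/\nu=(2|\Sigma|\ln(b+1)+1)N/L$. So (A.4) holds for all $\mathcal Q\in\mathfrak G^{\mathcal B}$ and all $\mathcal F$ simultaneously, except with probability at most $2MLe^{-N/L}=o(1)$.

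Assume this, and suppose that $\mathcal Q_1,\dots,\mathcal Q_d$ are $\varepsilon$-shattered at threshold $u$, with $d\ge1$. Then $s=2^{d-1}$ distinct hypotheses have risk below $u$ on $\mathcal Q_1$, and another $s$ have risk above $u+\varepsilon$. In one of these two families, all deviations from $\mu_{\mathcal Q_1}$ have the same sign and magnitude at least $\varepsilon/2$.

If $\varepsilon\ge1/T$, then (A.4) gives $s\varepsilon/2\le C_1\sqrt s+s\varepsilon/4$, and so
$$d\le1+2\log_2(4C_1/\varepsilon).$$
If $\varepsilon<1/T$, then $d\le\log_2|\mathcal H|\le ML=\mathcal O(1/\varepsilon)$. This proves property 4.

For large $T$, some choice of the variables $U_{S,v}$ therefore has all four properties. □

### A.4 Proofs of the Limited Environment and Average Cases

**Lemma A.3.** *Let $(\alpha,M)$ be as in Theorem 3.5, and let $0<\tau_0\le1/4$. There is a template with $M$ groups and cost $\tau_0$ such that, for every conflict-free $I$, at most one group has $\rho_j(I)<\alpha\tau_0$.*

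*Proof.* Call a group *good* if $\rho_j(I)<\alpha\tau_0$. We write types as (label, level). In every group below, the listed weights sum to at most $4\tau_0\le1$. Any remaining weight goes to an extra type of level 0.

**Binary template.** Here $\alpha=1+1/k$. For $j=0,\dots,k$, group $j$ has the types
$$\Big(1,\frac j{k+1}\Big)\quad\text{and}\quad\Big(2,\frac{k-j}{k+1}\Big),$$
each of weight $\alpha\tau_0$. Its cost is $\alpha\tau_0k/(k+1)=\tau_0$. A good group has both types in $I$. For $j<j'$, the second type of group $j$ conflicts with the first type of group $j'$. So at most one group is good.

**$K$-class template.** Here $\alpha=\alpha_J$, and the $\theta_i$ are as in (1). There are two kinds of groups.

- For each $y\in[K]$, a *pure group* has the type $(y,1-\theta_1)$ with weight $\alpha\tau_0$.
- For each $i\in[J]$, a *mixed group* has, for every $y\in[K]$, the type $(y,\theta_i)$ with weight $\frac{\alpha\tau_0}{K(K-1)}$ and the type $(y,1-\theta_{i+1})$ with weight $\frac{\alpha\tau_0}K$.

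By (1), the costs are $\alpha\tau_0(1-\theta_1)=\tau_0$ and $\alpha\tau_0\big(\frac{\theta_i}{K-1}+1-\theta_{i+1}\big)=\tau_0$.

Let $I$ be conflict-free. If $I$ contains a type of level at least $1/2$, let $(c,1-\theta)$ be a type of the largest level in $I$. Otherwise put $c=1$ and $\theta=1/2$. In both cases $\theta\le1/2$, all types in $I$ have level at most $1-\theta$, and those with a label other than $c$ have level below $\theta$.

The pure group of label $y$ can be good only if $y=c$ and $\theta\le\theta_1$. Now consider mixed group $i$.

- If $\theta\le\theta_i$, none of its listed types with a label other than $c$ lies in $I$. These types weigh $\alpha\tau_0$ in total.
- If $\theta>\theta_{i+1}$, none of its $K$ types of level $1-\theta_{i+1}$ lies in $I$. These also weigh $\alpha\tau_0$.

So mixed group $i$ can be good only if $\theta_i<\theta\le\theta_{i+1}$. The conditions for the $K+J$ groups are mutually exclusive. □

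*Proof of Theorem 3.5.* Put $\eta'=\eta/3$ and $\tau_0=\tau-\eta'$. Apply Lemma A.2 with slack $\eta'$ to the template of Lemma A.3. Take $T=\lfloor e^{m/C}\rfloor$, with $C$ from Lemma A.2, and $t^\star=\lfloor\eta'T\rfloor$. Since $V\le\max\{1,\log_2|\mathcal H|\}$, parts 1 and 2 follow after adjusting constants.

We have $\alpha\tau_0-\eta'\ge\alpha\tau-\eta$, because $\alpha\le2$. By property 2 of Lemma A.2 and by Lemma A.3, every deterministic $f$ therefore satisfies $\mathcal R^{\mathcal B}_{\mathcal D}(f)<\alpha\tau-\eta$ on at most a fraction $1/M+\eta'$ of $\mathfrak G$.

Draw $\mathcal E_1,\dots,\mathcal E_T$ independently and uniformly from $\mathfrak G$, and let $p$ be their empirical distribution. By property 3 of Lemma A.2, $p$ is always $\tau$-feasible. Generate the training and test environments by drawing independent uniform indices in $[T]$.

The test index coincides with a training index with probability at most $t^\star/T\le\eta'$. Conditionally on no coincidence, the test environment is uniform on $\mathfrak G$ and independent of the learner's output. Averaged over $p$, the success probability is thus at most $1/M+2\eta'$. Some realization of $p$ satisfies the same bound. □

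*Proof of Theorem 3.3.* The function $\kappa_K$ is nondecreasing.

For the lower bounds on $\kappa_K$, let $(\alpha,M)$ be as in Theorem 3.4. Run Algorithm 1 with the parameters of Theorem 3.1 for accuracy $\varepsilon/8$. The number of environments can be chosen from $\Delta(\varepsilon/8)$, $\varepsilon$ and $\gamma$ alone. With probability at least $1-\gamma$, some member of the list has adversarial risk at most $\alpha(\tau+\varepsilon/2)\le\alpha\tau+\varepsilon$. Outputting a uniformly chosen member shows that
$$\kappa_2(1+1/k)\ge\frac1k,\qquad\kappa_K(\alpha_J)\ge\frac1{KJ+1}.$$

For the upper bounds, let $(\alpha,M)$ be as in Theorem 3.5, and suppose that $(\alpha',c)$ is achievable with $\alpha'<\alpha$. Take $\tau=1/4$, and take $\varepsilon=\gamma=\eta$ small enough that $\alpha'\tau+\varepsilon<\alpha\tau-\eta$. Let $\Delta(s)=C/s$, with $C$ from Theorem 3.5.

Definition 3.2 supplies a number $t$ that does not depend on $m$. For large $m$ we have $t\le t^\star$, so $c-\eta\le1/M+\eta$. Letting $\eta\to0$ gives
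$$\kappa_2(\alpha')\le\frac1{k+1}\quad(\alpha'<1+1/k),\qquad\kappa_K(\alpha')\le\frac1{K+J}\quad(\alpha'<\alpha_J).$$
These inequalities give all the claims. The zero values follow by letting $k$ or $J$ tend to infinity. □

*Proof of Corollary 3.6.* Apply Theorem 3.1 with both parameters equal to $\varepsilon/20$. Then $\mathbb E\,\mathcal R^{\mathcal B}_{\mathcal D}(g)\le\tau+\varepsilon/4$. Choose $J$ with $\alpha_J\le2-2/K+\varepsilon/2$, and draw $f$ from the list of Theorem 3.4 according to $\pi$. This gives
$$\mathbb E\,\mathcal L^{\mathcal B}_p(f)\le\alpha_J(\tau+\varepsilon/4)\le(2-2/K)\tau+\varepsilon.$$
Conversely, Theorem 3.5 gives a prior with
$$\mathbb E\,\mathcal L^{\mathcal B}_p(f)\ge\Big(1-\frac1{K+J}-\eta\Big)(\alpha_J\tau-\eta).$$
The right side tends to $(2-2/K)\tau$ as $J\to\infty$ and $\eta\to0$. □

### A.5 Proof of the Many Environment Case

*Proof of Theorem 3.7.* We use the minimax compression argument of [15, 14], applied across environments. Discard examples so that $n=\lceil\ln(4t/\gamma)/(2\varepsilon^2)\rceil$.

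**Step 1. A weak learner.** Apply Theorem 3.1 to the family of all point-mass environments, with $\tau=0$, accuracy $1/10$ and failure probability $1/4$. For this family $d_{1/10}\le V$, so $t_0=\mathcal O(V\ln^2(2V))$ environments suffice.

Let $\Psi$ map $t_0$ examples to the plurality classifier of the output $g$ of Algorithm 1. This classifier protects every example with $\lambda_g\le0.4$. Hence the following holds for any distribution on examples that are all protected by one $h\in\mathcal H$. Applied to $t_0$ independent draws, $\Psi$ protects a fresh draw with probability at least $3/4$.

**Step 2. Compression.** Put $k=\lceil8\ln(tn)\rceil+1$ and $s=kt_0$. A sequence of $s$ positions in the training data defines a *candidate*: apply $\Psi$ to each of its $k$ blocks of length $t_0$, and take the plurality vote. The learner outputs a candidate $f$ that minimizes $\max_i\mathcal R^{\mathcal B}_{\widehat{\mathcal D}_i}(f)$.

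Let $Z$ be the set of training examples protected by $h^\star$. We claim that some candidate protects all of $Z$. This is trivial if $Z$ is empty. Otherwise, Step 1 and the minimax theorem give a distribution on $Z^{t_0}$ under which $\Psi$ protects each member of $Z$ with probability at least $3/4$.

Draw $k$ independent blocks from this distribution. A given member of $Z$ is protected by at most half of the resulting classifiers with probability at most $e^{-k/8}<1/(tn)$. A union bound proves the claim.

By Hoeffding's inequality, with probability at least $1-\gamma/4$ the hypothesis $h^\star$ has empirical adversarial risk at most $\tau+\varepsilon$ on all $t$ samples. By the claim, so does $f$.

**Step 3. Generalization.** Call a classifier *poor* if its empirical adversarial risk on a fresh sample of size $n$ from a fresh environment exceeds $\tau+\varepsilon$ with probability greater than $\gamma/4$.

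For a fixed sequence of positions, the candidate is independent of at least $t-s$ training samples. So the probability that some poor candidate has empirical adversarial risk at most $\tau+\varepsilon$ on all training samples is at most
$$(tn)^se^{-\gamma(t-s)/4}.$$
Since $s=\mathcal O(V\ln^2(2V)\ln(2tn))$, this is at most $\gamma/4$ under the stated bound on $t$.

Thus $f$ is not poor with probability at least $1-\gamma/2$. Now draw an auxiliary sample of size $n$ from the test environment. If $f$ is not poor, its empirical adversarial risk on this sample exceeds $\tau+\varepsilon$ with probability at most $\gamma/4$. By Hoeffding's inequality, $\mathcal R^{\mathcal B}_{\mathcal D}(f)$ exceeds this empirical risk by more than $\varepsilon$ with probability at most $\gamma/4$. The total failure probability is at most $\gamma$. □
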